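# Itoh–Abe schemes with the fewest stages on Riemannian manifolds, with applications to eigenvalue problems and imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Itoh–Abe discrete Riemannian gradient is assembled from $n$ difference quotients, or stages, along a basis of the tangent space. Already on the 2-sphere, no choice of bases makes it continuous for all energies. We ask how many stages a globally continuous version needs. For the worst manifold of dimension $n\neq2$ the answer is exactly $n+2\lfloor n/4\rfloor$, whereas redundant frames of vector fields can require $2n-O(\log n)$. For $n\ge4$, the same number plus one or two is the worst-case number of energy values needed by a linear discrete Riemannian gradient that never evaluates a derivative. The minimal count of $n+1$ values is possible only for $n=1,2,4,8$. For sphere valued images, we find the exact number of stages when each stage may alter only an $r\times r$ window.

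**Keywords:** Geometric integration, discrete gradients, Riemannian manifolds, derivative-free methods, Parseval frames, Pontryagin classes.

**Classification:** 65K10, 65P10, 57R20, 57R25, 42C15

## 1 Introduction

Discrete gradients give numerical schemes that conserve or dissipate an energy regardless of the step size [2, 3]. Among them, the Itoh–Abe discrete gradient [4] is distinguished by its low cost. In $\mathbb R^n$ it has $n$ stages, each a difference quotient along one coordinate, and it generically uses $n+1$ values of the energy.

In [1], Celledoni, Eidnes, Owren and Ringholm carry it over to Riemannian manifolds as a discrete Riemannian gradient (DRG). A DRG is continuous by definition, and their convergence theorem uses this. They obtain continuity of the Itoh–Abe DRG from a smooth local frame. However, their first example is posed on a sphere, and spheres rarely have global frames. It is therefore natural to ask how many stages are needed on the whole manifold.

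Later work treats convergence rates [5], nonsmooth energies [6], evaluation counts for higher order schemes in $\mathbb R^n$ [7], and a unified framework for Riemannian optimization [8]. As far as we know, the global question has not been considered.

Existing theory suggests replacing the basis by a Parseval frame of vector fields. Such frames are studied in [9, 10], and in [10] frames of size $2n$ are found on all orientable $n$-manifolds. By Hirsch's theorem [11], $N>n$ spanning vector fields exist exactly when the manifold immerses in $\mathbb R^N$. By Cohen's theorem [12], the worst closed manifold of dimension $n\geq2$ thus needs $2n-a(n)$ of them, where $a(n)$ is the binary digit sum of $n$.

We show that one can do substantially better. An Itoh–Abe stage does not depend on the sign of its direction, and the direction is allowed to vanish. The second freedom separates our problem from that of finding independent line fields [13]. Together, the two freedoms reduce the worst case to exactly
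$$N_n=n+2\lfloor n/4\rfloor\qquad(n\ne2).$$
The lower bound holds even if the directions are chosen discontinuously. The proof is guided by the classical relation between Pontryagin classes and corank two singularities [14], and borrows the Vandermonde argument familiar from moment curves.

Section 2 states the problem. Section 3 contains the scheme, the lower bound, the matching construction, and the consequences for general derivative-free DRGs. Section 4 treats eigenvalue problems and imaging, and Section 5 lists open questions.

### Notation and preliminaries

| Notation | Description |
|---|---|
| $M$, $g$ | connected smooth $n$-manifold without boundary, and its metric |
| $\phi$ | smooth retraction |
| $f_p$ | the energy $V\circ\phi_p$, defined near $0\in T_pM$ |
| $x\otimes x$ | the operator $y\mapsto g(x,y)x$ |
| $\bar{\mathrm p}_i\in H^{4i}(M;\mathbb Q)$ | components of the inverse of the total Pontryagin class [15] |

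An *unsigned field* is a continuous section of $TM/\{\pm1\}$, or equivalently a continuous operator field $E\otimes E$. The field $\pm\sqrt z$ on $\mathbb C$ shows that it need not come from a vector field, even locally.

A family of sets $\mathcal L(x)$ is *lower semicontinuous* (l.s.c.) if, whenever $x_k\to x$, each element of $\mathcal L(x)$ is a limit of elements of $\mathcal L(x_k)$. If the sets have constant finite cardinality, they form a covering space, as one sees by enclosing the elements in disjoint neighbourhoods. We use four known results.

* **(F1)** An l.s.c. family of nonempty closed convex subsets of a Euclidean space, parametrized by a manifold, has a continuous selection. Its value at one point may be prescribed [16].
* **(F2)** If a finite group acts on a simply connected manifold and is generated by elements with fixed points, then the quotient is simply connected [17].
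* **(F3)** A generic smooth bundle map $A:M\times\mathbb R^m\to TM$, $m\ge n$, is transverse to the rank strata. It then has corank $r$ on a submanifold of codimension $r(m-n+r)$, whose normal bundle is identified with $\operatorname{Hom}(\ker A,\operatorname{coker}A)$ by the derivative of $A$ [18].
* **(F4)** For $n\geq2$, the sphere $S^{n-1}$ is parallelizable exactly when $n=2,4,8$ [19].

## 2 The problem

We use the centre function $c(p,q)=p$, as in the algorithm of [1], and write $q=\phi_p(v)$. All maps are defined on a neighbourhood $\mathcal U=\{(p,v):\|v\|<r(p)\}$ of the zero section on which $(p,v)\mapsto(p,q)$ is a diffeomorphism onto its image. A DRG of $V$ is a continuous map $GV$ on $\mathcal U$, with $GV(p,v)\in T_pM$, such that
$$g(GV(p,v),v)=f_p(v)-f_p(0),\qquad GV(p,0)=\operatorname{grad}V(p).\tag{2.1}$$

**Definition 1.** An *$N$-stage system* assigns to each $p$ vectors $E_1,\dots,E_N\in T_pM$, possibly zero, such that the operators $P_j=E_j\otimes E_j$ sum to the identity. No regularity in $p$ is assumed. Put
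$$\alpha_j=g(E_j,v),\qquad \eta_j=\sum_{i\le j}\alpha_iE_i,\qquad a_j=\frac{f_p(\eta_j)-f_p(\eta_{j-1})}{\alpha_j},$$
with $a_j=df_p|_{\eta_{j-1}}E_j$ when $\alpha_j=0$. The associated Itoh–Abe map is
$$GV(p,v)=\sum_{j=1}^Na_jE_j=\sum_{j=1}^NP_j\int_0^1\nabla f_p(\eta_{j-1}+tP_jv)\,dt.\tag{2.2}$$
The system is *admissible* if (2.2) is a DRG of every $V\in C^\infty(M)$. The least $N$ for which an admissible system exists is denoted by $\sigma(M)$.

Since $\|\eta_j\|\le\|v\|$, the map is defined on $\mathcal U$. For $N=n$ the $E_j$ are an orthonormal basis, and (2.2) is the formula of [1]. The condition $\sum P_j=I$ is forced by the second identity in (2.1).

Formula (2.2) calls for a derivative whenever a nonzero $E_j$ is orthogonal to $v$. We will also consider rules of any form that avoid this.

**Definition 2.** A *$\nu$-point rule* assigns to each $(p,v)\in\mathcal U$ with $v\ne0$ a set $W(p,v)\subset M$ of at most $\nu$ nodes, and nonzero weights $b_w\in T_pM$, such that
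$$GV(p,v)=\sum_{w\in W(p,v)}V(w)\,b_w$$
extends to a DRG of $V$ for every $V\in C^\infty(M)$. Nodes and weights are independent of $V$, but otherwise arbitrary. The least such $\nu$ is denoted by $\nu(M)$.

## 3 Numerical scheme

**Proposition 1.** *If $N$ unsigned fields $E_j$ span every tangent space, then $\sigma(M)\le N$. More precisely, with $B=\sum E_j\otimes E_j$, the fields $B^{-1/2}E_j$ form an $N$-stage system for which (2.2) is a DRG of every $V\in C^1(M)$.*

*Proof.* The normalized operators $P_j$ are continuous and sum to $I$. The integral in (2.2) shows that $GV$ is continuous and that $GV(p,0)=\operatorname{grad}V(p)$. Since $\eta_N=v$, the sum $g(GV,v)=\sum a_j\alpha_j$ telescopes to $f_p(v)-f_p(0)$. ∎

This DRG can be used in the schemes of [1]. For $N>n$ the resulting equations are coupled, but the same system also gives a method consisting of $N$ successive scalar equations.

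**Algorithm 1** (one step from $u^k$).

1. Set $p=u^k$ and $\eta_0=0$.
2. For $j=1,\dots,N$, solve $\alpha_j=-\tau_k\big(f_p(\eta_{j-1}+\alpha_jE_j)-f_p(\eta_{j-1})\big)/\alpha_j$, and set $\eta_j=\eta_{j-1}+\alpha_jE_j$.
3. Set $u^{k+1}=\phi_p(\eta_N)$.

The energy decreases by $\sum\alpha_j^2/\tau_k$. For smooth $V$ and small $\tau_k$, the small solutions give $\eta_N=-\tau_k\operatorname{grad}V(p)+O(\tau_k^2)$. The increments $\alpha_jE_j$ do not depend on the signs of the $E_j$, so unsigned fields yield a continuous one-step map.

**Remark:** Continuity is not needed merely to find stationary points. If $V$ is $C^1$ with compact sublevel sets and $0<\tau_{\min}\le\tau_k\le\tau_{\max}$, then $\alpha_j\to0$ for any stage system. Hence $\|\operatorname{grad}V\|^2=\sum g(\operatorname{grad}V,E_j)^2\to0$ along the iterates. The number $\sigma(M)$ measures the cost of having a DRG.

### 3.1 Lower bound

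We first extract some regularity from admissibility.

**Proposition 2.** *For an admissible system, the family of lines $\mathcal L(p)=\{\mathbb RE_j(p):E_j(p)\ne0\}$ is l.s.c.*

*Proof.* Let $p_k\to p$. Every subsequence has a further subsequence along which $P_j(p_k)\to P_j'$ for all $j$. By (2.2) and admissibility, the tuples $(P_j(p))$ and $(P'_j)$ give the same value $GV(p,v)$ for all $V$ and $v$. Each line of $(P'_j)$ is a limit of lines in $\mathcal L(p_k)$ along this subsequence. It therefore suffices to show that the two tuples have the same lines.

In each tuple, delete zero terms and replace consecutive terms with the same image by their sum. This changes neither (2.2) nor the set of lines. Choose $v$ so that all $\alpha_j$ are nonzero for both tuples. For a reduced tuple of length $s$,
$$GV(p,v)=\sum_{j=0}^sf_p(\eta_j)(b_j-b_{j+1}),\qquad b_j=E_j/\alpha_j,\quad b_0=b_{s+1}=0.$$
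All coefficients $b_j-b_{j+1}$ are nonzero, and $g(\eta_j,v)=\sum_{i\le j}\alpha_i^2$ is strictly increasing. The values of $f_p$ at distinct points can be prescribed freely. Hence the map $V\mapsto GV(p,v)$ determines the points $\eta_j$, their order, and the lines $\mathbb R(\eta_j-\eta_{j-1})$. ∎

**Theorem 1.** *Let $\mathcal L(p)$ be an l.s.c. family of at most $N$ lines spanning $T_pM$.*

*(a) If $\bar{\mathrm p}_i\ne0$, then $N\ge n+2i$.*

*(b) If $N=n$ and $M$ is simply connected, then $M$ is parallelizable.*

*In particular, both statements hold with $N=\sigma(M)$.*

*Proof.* (a) For a line $\ell$ with unit vector $e_\ell$, put $\mu(\ell)=(e_\ell^{\otimes2},e_\ell^{\otimes4},\dots,e_\ell^{\otimes2N})$. The convex hulls of the sets $\mu(\mathcal L(p))$ form an l.s.c. family, to which (F1) applies after embedding $TM$ in a trivial bundle.

For each $p_0$, take a continuous selection equal at $p_0$ to the average of $\mu(\mathcal L(p_0))$. Its first component is positive definite near $p_0$ and semidefinite everywhere. Combining these selections by a partition of unity gives continuous tensor fields
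$$s_k(p)=\sum_{\ell\in\mathcal L(p)}t_\ell\,e_\ell^{\otimes2k},\qquad k=1,\dots,N,$$
with $s_1$ positive definite everywhere. The weights $t_\ell\geq0$ depend on $p$ but not on $k$.

Let $0\neq\xi\in T_p^*M\otimes\mathbb C$. The lines with $t_\ell>0$ span $T_pM$, so some of them have $\xi(e_\ell)\ne0$. Grouping equal nonzero values of $\xi(e_\ell)^2$, we get
$$s_k(p)(\xi,\dots,\xi)=\sum_{a=1}^{A}t_a'z_a^k,$$
where $1\le A\le N$, $t'_a>0$, and the $z_a$ are distinct and nonzero. By the Vandermonde determinant, these sums cannot vanish for all $k=1,\dots,N$.

Let $\pi:Y\to M$ be the bundle of complex lines in $T^*M\otimes\mathbb C$, and put $h=c_1(\mathcal O(1))$. We have found a nowhere zero section of $\mathcal O(2)\oplus\mathcal O(4)\oplus\dots\oplus\mathcal O(2N)$ over $Y$. The Euler class $2^NN!\,h^N$ therefore vanishes, so $h^N=0$ in rational cohomology.

Let $c_j$ be the Chern classes of $T^*M\otimes\mathbb C$. Integrating multiples of the relation $\sum c_jh^{n-j}=0$ over the fibres gives the Segre formula
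$$\sum_{j\ge0}\pi_*h^{n-1+j}=(1+c_1+\dots+c_n)^{-1}.$$
Rationally, this says that $\pi_*h^{n-1+2i}=(-1)^i\bar{\mathrm p}_i$. Thus $\bar{\mathrm p}_i\neq0$ implies $n-1+2i<N$.

(b) There are exactly $n$ lines at each point, so they form a covering of $M$, which is trivial. Hence $TM$ is a sum of $n$ line bundles, and these are trivial too. ∎

### 3.2 Construction with the fewest stages

The saving over vector fields comes from the following observation: one unsigned field repairs all points of corank one at once.

**Proposition 3.** *Let $n\ge2$, and let $A$ be the bundle map whose columns are continuous vector fields $X_1,\dots,X_{N-1}$. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $AA^*$. Then the positive part*
$$X_0\otimes X_0=(\lambda_2I-AA^*)_+\tag{3.1}$$
*defines an unsigned field $X_0$, and $X_0,\dots,X_{N-1}$ span $T_pM$ wherever $A$ has corank at most one.*

*Proof.* The right hand side is continuous and positive semidefinite, with at most one nonzero eigenvalue. Moreover, $X_0\otimes X_0+AA^*\ge\lambda_2I$, and $\lambda_2>0$ where the corank is at most one. ∎

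To reach the exact bound we must also repair points of corank two, for which we need a local model. Let $n\ge3$, let $d\ge3$ be odd, and put $N=n+d-1$. Let $\mathcal R$ be the space of real $n\times N$ matrices of rank $n$, with columns numbered $0,\dots,N-1$, modulo independent sign changes of the four columns $0,1,2,d+1$. The group $\mathrm{GL}(n)$ acts on $\mathcal R$ from the left.

Write $\mathbb R^n=\mathbb C\oplus\mathbb R^{n-2}$. For $w\in\mathbb C$, the operator $w\otimes w$ on $\mathbb C$ is $y\mapsto(|w|^2y+w^2\bar y)/2$. Hence
$$\sum_{j=0}^dw_j^2=0\quad\Longrightarrow\quad\sum_{j=0}^dw_j\otimes w_j=\Big(\frac12\sum_{j=0}^d|w_j|^2\Big)I_{\mathbb C}.\tag{3.2}$$
We may therefore define a continuous map $F:\mathbb C^d\setminus\{0\}\to\mathcal R$ by $F(\zeta)=[w_0,\dots,w_d,e_3,\dots,e_n]$, where
$$w_1^2=\zeta_1,\qquad w_2^2=\zeta_2,\qquad w_j=\zeta_j\ \ (j\ge3),\qquad w_0^2=-\sum_{j=1}^dw_j^2.$$
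Finally, put $J=\operatorname{diag}(1,-1,1,\dots,1)$ and
$$\psi(z)=(z_1^2+1-|z|^2,\ z_2^2,\ z_3,\dots,z_d).$$

**Proposition 4.** *The restriction of $F\circ\psi$ to the unit sphere of $\mathbb C^d$ extends to a continuous map $\widetilde F$ from the closed unit ball to $\mathcal R$ satisfying $\widetilde F(\bar z)=J\widetilde F(z)$.*

*Proof.* The manifold of rank $n$ matrices is simply connected, since $N-n\ge2$. A sign change of one column fixes the matrices in which that column is zero. By (F2), $\mathcal R$ is simply connected, so free and based homotopy classes of maps from spheres agree. Let $\beta\in\pi_{2d-1}(\mathcal R)$ be the class of $F$ on the unit sphere.

Put $J'=\operatorname{diag}(1,-1,-1,1,\dots,1)$. Since the column $e_3$ is taken up to sign,
$$F(\bar\zeta)=JF(\zeta)=J'F(\zeta).$$
The matrix $J'$ lies in the connected group $\mathrm{SO}(n)$, while conjugation has degree $(-1)^d=-1$. Hence $2\beta=0$.

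The map $\psi$ commutes with conjugation and has degree $4$ on the unit sphere. Its only zeros are $z_\pm=(\pm\mathrm i/\sqrt2,0,\dots,0)$. Conjugation exchanges them and reverses the orientation of both source and target. They therefore have the same local degree, namely $2$.

Take a small closed ball $B_+$ about $z_+$, disjoint from its conjugate $B_-$ and from the unit sphere. On $\partial B_+$, the map $F\circ\psi$ represents $2\beta=0$, so it extends over $B_+$. Define $\widetilde F$ by this extension on $B_+$, by $J\widetilde F(\bar z)$ on $B_-$, and by $F\circ\psi$ elsewhere. ∎

We can now prove the main result.

**Theorem 2.** *The maximum of $\sigma(M)$ over all $n$-dimensional Riemannian manifolds is $N_n=n+2\lfloor n/4\rfloor$ for $n\ne2$, and $3$ for $n=2$. It is attained by closed manifolds. For $n\ge4$, every $M$ carries $N_n$ spanning unsigned fields, at least half of which are vector fields.*

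*Proof.* Put $k=\lfloor n/4\rfloor$.

*Lower bound.* The total Pontryagin class of $\mathbb{CP}^{2k}\times(S^1)^{n-4k}$ is $(1+x^2)^{2k+1}$, where $x$ is the hyperplane class. Thus $\bar{\mathrm p}_k=(-1)^k\binom{3k}{k}x^{2k}\ne0$, and Theorem 1(a) gives $\sigma\ge N_n$. Theorem 1(b) gives $\sigma(S^2)\ge3$.

*Dimensions at most three.* The case $n=1$ is clear. For $n=2$, two generic vector fields have corank at most one by (F3), and Propositions 1 and 3 apply.

For $n=3$, let $L=\det TM$. Wu's relation $w_2=w_1^2$ for the Stiefel–Whitney classes of a 3-manifold shows that $TM\otimes L$ has $w_1=w_2=0$. This bundle is therefore trivial, as $\pi_2(\mathrm{SO}(3))=0$. So $TM\cong L\oplus L\oplus L$ is spanned by three unsigned fields.

*Dimensions at least four.* Put $N=N_n$ and $d=2k+1=N-n+1$, and choose $A=(X_1,\dots,X_{N-1})$ as in (F3). Corank three or more does not occur, since $3(d+1)>n$. The set $Z$ of points of corank two is therefore a properly embedded submanifold of dimension $n-2d\le1$.

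Off $Z$, Proposition 3 provides the required fields. If $Z$ is empty, we are done. Otherwise $n\ge6$ and $N\ge8$, and we modify the fields near $Z$ in three steps.

*Step 1: the kernel is trivial.* Along $Z$, the bundles $K=\ker A$ and $Q=(\operatorname{im}A)^\perp$ have ranks $d$ and $2$, and the normal bundle is $\operatorname{Hom}(K,Q)$. On a circle component of $Z$, since $d$ is odd,
$$w_1(TM)=2w_1(K)+d\,w_1(Q)=w_1(Q).$$
Also $TM=\operatorname{im}A\oplus Q$, and $\operatorname{im}A\oplus K$ is trivial, so $w_1(TM)=w_1(K)+w_1(Q)$. Hence $w_1(K)=0$. The other components of $Z$ are contractible. Thus $K$ and $K^\perp$ are trivial over $Z$.

*Step 2: normal form.* By Step 1, there is a smooth $\gamma:Z\to\mathrm{SO}(N-1)$ taking $\mathbb R^d\times\{0\}$ to $K$. The map $\pi_1\mathrm{SO}(d)\to\pi_1\mathrm{SO}(N-1)$ is onto, so a change of frame in $K$ makes $\gamma$ null-homotopic. It then extends smoothly to $M$. Replace $A$ by $A\gamma$, which preserves ranks and transversality.

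Now $X_1,\dots,X_d$ vanish on $Z$. The other $n-2$ fields are independent near $Z$ and span a subbundle $H$. Extend $Q$ as $H^\perp$. Orthonormalize these $n-2$ fields, starting from the last, and subtract from $X_1,\dots,X_d$ their components in $H$.

These operations multiply $A$ on the right by a lower triangular matrix function with positive diagonal. Such matrices form a convex set, so the function can be cut off to the identity away from $Z$. Ranks and transversality are again preserved.

Near $Z$, we now have a section $z=(X_1,\dots,X_d)$ of $Q^{\oplus d}$ vanishing transversally along $Z$. In a tubular neighbourhood, identify $Q$ isometrically with the pullback of $Q|_Z$. By the inverse function theorem, $z$ identifies a closed neighbourhood $T$ of $Z$ with the disc bundle $\{|z|\le\rho\}$, for a sufficiently small continuous $\rho:Z\to(0,1)$.

*Step 3: filling the tube.* Since $\dim Z\le1$, the bundle $Q|_Z$ has local orthonormal frames whose transition maps are the identity or complex conjugation. Appending $X_{d+1},\dots,X_{N-1}$ gives local frames of $TM$ over $T$, with transition maps $I$ or $J$.

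Define $X_0$ by (3.1) for the modified $A$. On $T$ we have $AA^*=\big(\sum z_j\otimes z_j\big)\oplus I_H$. Its two smallest eigenvalues belong to $Q$, because $\rho<1$. By (3.2), $X_0$ is the element of $Q\cong\mathbb C$ with $X_0^2=-\sum z_j^2$. Consequently, on $\partial T$,
$$[X_0,\dots,X_{N-1}]=\Lambda F(\psi(z/\rho)),\qquad\Lambda=\operatorname{diag}(\rho,\rho,1,\dots,1).$$

Inside $T$, replace the fields by the columns of $\Lambda\widetilde F(z/\rho)$. The symmetry in Proposition 4 makes this independent of the local frame. We obtain $N$ continuous fields spanning every tangent space, of which at most four are defined only up to sign. Proposition 1 completes the proof. ∎

### 3.3 Rules without derivatives

**Theorem 3.**

*(a) Always $\nu(M)\ge n+1$, and equality requires $n\in\{1,2,4,8\}$.*

*(b) If $M$ is parallelizable, then $\nu(M)=n+1$ for $n\in\{1,2,4,8\}$, and $\nu(M)=n+2$ otherwise.*

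*(c) For $n\ge4$, the maximum of $\nu(M)$ over all $n$-manifolds is $N_n+1$ or $N_n+2$.*

*Proof.* *Lower bounds.* We begin with three properties of a $\nu$-point rule.

First, $p,q\in W(p,v)$, since (2.1) says that $\delta_q-\delta_p=\sum g(b_w,v)\delta_w$.

Second, $W$ is l.s.c. Indeed, let $V$ be a bump function with small support about a node $w$. Then $GV(p,v)\ne0$, and this persists at nearby $(p',v')$. So $W(p',v')$ meets the support of $V$.

Third, choose $\lambda_p(w)\in T_pM$, smooth on $M\times M$ and equal to $\phi_p^{-1}(w)$ near the diagonal. We claim that $\lambda_p(W(p,v))$ spans $T_pM$ for all $v\neq0$ in a neighbourhood of the zero section.

Otherwise there are $(p_k,v_k)\to(p,0)$ and unit vectors $\xi_k\to\xi$ such that $V_k=g(\xi_k,\lambda_{p_k}(\cdot))$ vanishes on $W(p_k,v_k)$. The $V_k$ converge in the Fréchet space $C^\infty(M)$ to $V=g(\xi,\lambda_p(\cdot))$. The linear maps $U\mapsto GU(p_k,v_k)$ converge pointwise, so they are equicontinuous by the Banach–Steinhaus theorem. This gives the contradiction
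$$0=GV_k(p_k,v_k)\to\operatorname{grad}V(p)=\xi.$$

Since $\lambda_p(p)=0$, it follows that $\nu\ge n+1$. Suppose that equality holds and $n\ge3$. Fix $p$, and let $v$ range over a small sphere in $T_pM$. The $n-1$ nodes other than $p$ and $q$ form a covering of this sphere, which is trivial. Their images under $\lambda_p$ complete $v$ to a basis. Projecting them onto $v^\perp$ parallelizes $S^{n-1}$, and (F4) proves (a).

Suppose next that $M$ has a nowhere zero vector field $v(p)$, scaled to lie in the neighbourhood above. The lines through the nonzero elements of $\lambda_p(W(p,v(p)))$ form an l.s.c. spanning family of at most $\nu-1$ lines. With $k=\lfloor n/4\rfloor$, Theorem 1 gives $\nu\ge N_n+1$ whenever $\bar{\mathrm p}_k\ne0$.

For $n>4k$, this applies to $\mathbb{CP}^{2k}\times(S^1)^{n-4k}$. For $n=4k$, take the oriented connected sum of two copies of $\mathbb{CP}^{2k}$ and $2k$ copies of $S^1\times S^{n-1}$. Its Euler characteristic is zero, so it has a nowhere zero vector field. It has $\bar{\mathrm p}_k\ne0$, since Pontryagin numbers add under connected sums.

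*Upper bounds.* Suppose that $y_1,\dots,y_N$ is a spanning tuple in $T_pM$ that is continuous in $p$ as an unordered tuple. Scale it so that $\|y_j\|\le1$. With $h=\|v\|$ and $B=\sum y_j\otimes y_j$, put
$$D=B^{-1}\sum_{j=1}^N\frac{f_p(hy_j)-f_p(0)}{h}\,y_j,\qquad GV=D+\frac{f_p(v)-f_p(0)-g(D,v)}{h^2}\,v.$$
The last term is the correction of Gonzalez [2], and it enforces the first identity in (2.1). Both expressions are continuous for $v\ne0$. As $v\to0$, we have $D\to\operatorname{grad}V(p)$ and the correction tends to zero, locally uniformly in $p$. This is an $(N+2)$-point rule.

On a parallelizable manifold, take the $y_j$ to be an orthonormal frame. If $n=1,2,4,8$, use the frame to identify $T_pM$ with the real numbers, complex numbers, quaternions or octonions, with standard basis $e_1=1,\dots,e_n$. Take instead $y_j=(v/h)e_j$. This basis is orthonormal and continuous for $v\ne0$, so the same argument applies. Since $hy_1=v$, one node is saved, which proves (b).

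For (c), take the fields of Theorem 2. Pair each field $E$ that is defined only up to sign with a vector field $E'$ of its own, and replace the pair by $\{E'+E,E'-E\}$. This gives a continuous unordered spanning $N_n$-tuple. ∎

**Remark:** Part (a) applies to $\mathbb R^n$. In $\mathbb R^3$, for instance, no linear discrete gradient gets by with four energy values for all $p\neq q$.

## 4 Applications

### 4.1 Eigenvalue problems

The Rayleigh quotient of a symmetric $m\times m$ matrix is minimized in [1] on $S^{m-1}$. The fields $E_j(u)=e_j-u_ju$ form an $m$-stage system there. By Theorem 1(b) and (F4), this is optimal unless $m=2,4,8$, in which case $m-1$ stages suffice.

The same fields descend to unsigned fields on real projective space, so $\sigma(\mathbb{RP}^n)\le n+1$. When $n$ is a power of two, spanning $T\mathbb{RP}^n$ by vector fields takes $2n-1$ of them [15, §4].

For a Hermitian matrix, the Rayleigh quotient is defined on $\mathbb{CP}^r$ with $r=m-1$. The inverse Pontryagin class is $(1+x^2)^{-r-1}$, so $\bar{\mathrm p}_{\lfloor r/2\rfloor}\ne0$. Theorems 1 and 2 give
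$$\sigma(\mathbb{CP}^r)=2r+2\lfloor r/2\rfloor,\qquad r\ge2.$$
The Hermitian eigenvalue problem is thus a worst case in every even dimension.

### 4.2 Manifold valued imaging

The InSAR and DTI manifolds of [1] are parallelizable. For images of directions, $M=(S^2)^{l\times m}$, this fails. Locality also matters here, since a total variation difference is cheap to evaluate only if few atoms change.

Call a stage system *$r$-local* if it consists of unsigned fields, each of which has nonzero components only in a fixed window of at most $r\times r$ adjacent atoms.

**Theorem 4.** *The least number of stages of an $r$-local system on $(S^2)^{l\times m}$ is*
$$2lm+t,\qquad t=\Big\lceil\frac l{2r-1}\Big\rceil\Big\lceil\frac m{2r-1}\Big\rceil.$$

*Proof.* *Lower bound.* We use a cup product argument of Lusternik–Schnirelmann type. Mark $t$ atoms on a lattice of spacing $2r-1$. For each marked atom, choose a stage whose window contains it. These windows $\Omega_1,\dots,\Omega_t$ are pairwise disjoint.

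Let $T_s$ be the sum of the tangent bundles of the atoms in $\Omega_s$, and let $U_s\subset M$ be the open set where the corresponding field is nonzero. Over $U_s$, the bundle $T_s$ has a line subbundle, and so has a nowhere zero section on a double cover. Its rational Euler class therefore vanishes on $U_s$.

If the $U_s$ covered $M$, the product of these Euler classes would be zero. But it is the product of the Euler classes of distinct factors $S^2$, which is nonzero. Hence all $t$ fields vanish at some point, and the remaining fields must number at least $2lm$.

*Upper bound.* We localize the usual stable trivialization of a product of spheres. Suppose we have a stage system of vector fields for some set of atoms. Let $Y$ be one of its fields, and let $u\in S^2$ be the value of a new atom. *Attach* this atom by replacing $Y$ with
$$Y_i=u_iY+(e_i-u_iu),\qquad i=1,2,3,$$
where the last term lies in the tangent plane of the new atom. Since $\sum u_i(e_i-u_iu)=0$, we have $\sum Y_i\otimes Y_i=Y\otimes Y+I_{T_uS^2}$. We thus obtain a stage system with two more fields. The $Y_i$ involve only the new atom and the atoms of $Y$.

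Partition the image into $t$ rectangles with sides at most $2r-1$. Each has a central atom $c$ whose four quadrants, taken to include the row and column of $c$, have size at most $r\times r$. Start with the three fields of Section 4.1 at $c$, and reserve two of them for the two left quadrants.

If $c$ has a right neighbour in the rectangle, attach it using the third field, and reserve two of the resulting fields for the two right quadrants. If it has none, the left quadrants already cover the rectangle.

Now treat the quadrants in turn. Attach their remaining atoms one at a time, using the reserved field or one of its descendants. Every field stays within one quadrant, and a rectangle with $a$ atoms receives $2a+1$ fields. ∎

Updating one atom at a time thus takes $3lm$ stages, while $2\times2$ windows take about $(2+\frac19)lm$. Without locality, Theorem 1(b) and Theorem 4 give $\sigma(M)=2lm+1$.

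## 5 Conclusion and outlook

A globally continuous Itoh–Abe DRG exists on every Riemannian manifold, and we have determined its worst-case number of stages in every dimension. For $n\ge3$, the worst-case excess over $n$ is accounted for by a single rational Pontryagin class.

Several questions remain. Theorem 3(c) leaves a gap of one energy value. Our lower bounds concern directions and nodes chosen independently of $V$, and we do not know whether adaptive choices can do better. Finally, the general construction rests on transversality and a null-homotopy. Explicit and cheaply evaluated optimal systems on $\mathbb{CP}^r$, like those found here for spheres and images, would be needed before testing it in computations.
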